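# Periodic switching between Gauss–Seidel and Jacobi steps in primal-dual splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual splitting method of Oré, Mahey and Ocaña [12] for minimizing $f(x)+g(Ax)+h(x)$ has a Gauss–Seidel and a Jacobi version, which converge on a common range of step sizes $\sigma,\tau$. We ask whether the two kinds of steps can be mixed, and give the answer for periodic schedules without inertia or relaxation. Consider all convex problems that have a saddle point, are coupled by block-diagonal copies of $A$, and keep the gradient step a fixed fraction below its usual limit. A nonconstant periodic schedule admits step sizes that work on this whole class if and only if $A$ is a multiple of an isometry. In that case, the critical value of $\sigma\tau\|A\|^2$ over all schedules of period $P$ is asymptotic to $\pi^2/P$. For maximal monotone operators, strict alternation fails for all small steps even when $A=I$.

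**Keywords** Operator splitting methods, Convex composite optimization, Switched iterations.

## 1 Introduction

This paper deals with splitting methods for the convex model

$$\begin{aligned}\text{Minimize }\ & f(x)+g(z)+h(x)\\ & Ax-z=0\end{aligned}\tag{1}$$

in Euclidean spaces. Here $f$ and $g$ are proper convex lsc functions with values in $\mathbb R\cup\{+\infty\}$, $A$ is a nonzero matrix, and $h$ is convex with a $\frac1\beta$-Lipschitz gradient. A *saddle point* of (1) is a triple $(x,z,y)$ such that

$$0\in\partial f(x)+\nabla h(x)+A^ty,\qquad y\in\partial g(z),\qquad Ax=z.$$

When $h=0$, proximal ADMM can update $x$ and $z$ in sequence or in parallel (see Shefi and Teboulle [13] and Deng et al. [6]). Building on Davis and Yin [5] and Yan [16], Oré, Mahey and Ocaña [12] extended both versions to three functions. Their algorithm *PGPDS* shows that the two still differ only in which $x$-iterate the $z$-subproblem reads.

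On a parallel machine, the new iterate may be available at some iterations and not at others. We therefore let the choice follow a *schedule* $\theta=(\theta_k)$, with $\theta_k=1$ for a Jacobi step and $\theta_k=0$ for a Gauss–Seidel step.

▶ **Switched primal-dual splitting (SPDS).** Given $\sigma,\tau,\nu>0$,

$$\left\{\begin{aligned}
w_k&=x_k-\sigma\tau A^t(Ax_k-z_k)\\
x_{k+1}&=(\tau\partial f+I)^{-1}\big(w_k-\tau A^ty_k-\tau\nabla h(w_k)\big)\\
\eta_k&=\theta_{k+1}x_k+(1-\theta_{k+1})x_{k+1}\\
z_{k+1}&=(\partial g+(1+\nu)\sigma I)^{-1}(\nu\sigma z_k+\sigma A\eta_k+y_k)\\
y_{k+1}&=y_k+\sigma(Ax_{k+1}-z_{k+1})
\end{aligned}\right.$$

For constant $\theta$, this is *PGPDS* with $B=-I$, $M=\sigma I$, $V_1=\tau^{-1}I-\sigma A^tA$ and $V_2=\nu\sigma I$. By [12, Propositions 9 and 10, Remark 11], both constant schedules converge when a saddle point exists, $2\sigma\tau\|A\|^2\le1$, $\nu\ge1$ and $\tau<2\beta$. The two proofs use averaged maps in different metrics, so they say nothing about a mixture. Our question is whether a mixture converges, at least after the steps have been reduced.

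To our knowledge this question has not been considered. The closest work is that of Xu [15], who interpolates between Jacobi and Gauss–Seidel updates with a mixing matrix that is the same at every iteration. Variable metric results such as [4] require metrics that are monotone up to summable errors, which excludes periodic changes. Latafat and Patrinos [8] allow bounded delays in primal-dual methods under strong convexity, with steps that depend on the moduli.

Changing the *order* of the blocks is a different operation. It can make ADMM diverge [14], and sufficient conditions for its stability are given in [10]. The projective method of Eckstein and Svaiter [7] does allow parallel and sequential steps to be mixed freely, since each of its iterations ends with a projection in a fixed metric.

For *SPDS*, the answer depends on the singular values of $A$. Write $A_{(d)}$ for the block-diagonal matrix made of $d$ copies of $A$.

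- If $A^tA$ is not a multiple of the identity, then every nonconstant periodic schedule and every choice of $\sigma,\tau,\nu$ fail on some convex problem with matrix $A_{(6)}$ (Proposition 4).
- If $A^tA$ is a multiple of the identity, $\nu\ge1$ is fixed, $\tau/\beta$ is bounded away from $2$ from below and a saddle point exists, then every periodic schedule converges once $\sigma\tau\|A\|^2$ is small enough. For a schedule of period $P$, we determine the critical value of $1/(\sigma\tau\|A\|^2)$ up to $o(P)$ from its Fourier coefficients (Propositions 5 and 11). The worst case is asymptotic to $P/\pi^2$ (Proposition 12).
- Convexity cannot be weakened to monotonicity in the last result (Proposition 13).

Three classical ideas enter the proofs. The auxiliary system of Section 3 is a cell problem, as in periodic homogenization [3]. The use of convexity inequalities between different times goes back to Zames and Falb [17] (see [9] for optimization algorithms). The instability in Proposition 11 is a parametric resonance [11], a phenomenon that Baelde [1] studies for primal-dual learning with time-varying data.

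Section 2 rewrites *SPDS* as a system of difference equations. Section 3 builds the non-convergent orbits, and Section 4 proves convergence in the isometric case. Section 5 derives the resulting step-size bounds. One technical lemma is proved in the Appendix.

## 2 Deriving a difference form of the switched iteration

Dividing $f,g,h$ and $y$ by $\sigma$, we may assume $\sigma=1$, and we do so in all proofs. We may also rescale $x$ by a scalar. These changes preserve $\sigma\tau A^tA$ and $\tau/\beta$.

Let $Da_k=a_k-a_{k-1}$ denote the backward difference, and put $n_k=\nu+\theta_k$. Define

$$e=Ax-z,\qquad s=-\tau^{-1}Dx-A^t(y-De),\qquad q=y+\nu De-nADx.\tag{2}$$

By the definition of the resolvents, a sequence is an orbit of *SPDS* if and only if, for all $k\ge1$,

$$Dy_k=e_k,\qquad s_k\in\partial f(x_k)+\nabla h(w_{k-1}),\qquad q_k\in\partial g(z_k).\tag{3}$$

From now on $\theta$ is $P$-periodic, and $\operatorname{av}$ denotes the mean over a period. For $\zeta\in\mathbb C$ with $|\zeta|\ge1$, let $\mathcal S_\zeta$ be the space of complex sequences on $\mathbb Z$ with $\chi_{k+P}=\zeta^P\chi_k$. It has a basis of $P$ exponential sequences, which we declare orthonormal and in which $D$ is diagonal. On $\mathcal S_\zeta$ we define

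$$K=(1-D^2)(1+\nu D^2)^{-1},\qquad G\chi=K(n\chi).$$

The zeros $1\pm i\nu^{-1/2}$ of the polynomial $1+\nu(1-X)^2$ lie outside the closed unit disc. Hence $K$ is a power series in the backward shift with real summable coefficients, and the norms of $K$ and $G$ are bounded in terms of $\nu$. On periodic sequences, $K$ fixes the constants and preserves means. It is also invertible there, because $1-(1-X)^2=X(2-X)$ has no zero on the unit circle.

Our convex counterexamples are assembled from the following two blocks. Complex vectors stand for pairs of real vectors.

▶ **Lemma 1.** *Let $v$ be a real unit vector, $t=\|Av\|^2$, and $\chi\in\mathcal S_\zeta$ with $\zeta^P\ne1$. Put $x=\chi v$ and $z=Ax-Dy$.*

a. *If $y=(1+\nu D^2)^{-1}(nADx)$, then $q=0$ and $v^ts=-(\tau^{-1}+tG)D\chi$.*

b. *If $y=D^{-1}Ax$, then $z=0$ and $v^ts=-\big((\tau^{-1}-t)D+tD^{-1}\big)\chi$.*

**Proof.** Since $e=Dy$, (2) gives $q=(1+\nu D^2)y-nADx$ and $s=-\tau^{-1}Dx-A^t(1-D^2)y$. It remains to substitute $y$. ◀

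## 3 Non-convergent orbits for non-isometric couplings

In this section $\theta$ is periodic and nonconstant. The construction rests on the following effect. Switching makes a slowly moving orbit oscillate across its direction of travel, so its response to a force depends on the transverse curvature of $f$. We first quantify this dependence, and then use it to sustain a rotation.

### 3.1 An auxiliary periodic system

▶ **Lemma 2.** *For $t\in\mathbb R$, consider the linear system*

$$(1+tG)\xi=\phi,\qquad \operatorname{av}\xi=1,$$

*whose unknowns are a real $P$-periodic sequence $\xi$ and a constant $\phi$. It has a unique solution for all but finitely many $t$, and the rational function $\phi(t)$ is not affine.*

**Proof.** The system is square, and at $t=0$ its only solution is $\xi=1$, $\phi=1$. This gives the first claim. Taking means yields $\phi=1+t\operatorname{av}(n\xi)$, so $\phi'(0)=\operatorname{av}n$.

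Now divide the first equation by $t$ and let $t\to\infty$. The limit system is $G\xi=c$, $\operatorname{av}\xi=1$. Since $K$ is invertible and fixes constants, its only solution is $\xi=c/n$, where $c$ is the harmonic mean of $n$. Thus $\phi(t)/t\to c$. As $n$ is not constant, $c<\operatorname{av}n$, and $\phi$ cannot be affine. ◀

Given $t_1,t_2$, put $G_1=1+t_1G$ and $G_2=1+t_2G$, and consider

$$\begin{aligned}
G_1(1+D\psi+Du)+G_2(1+D\psi-Du)&=\mu,\\
G_1(1+D\psi+Du)-G_2(1+D\psi-Du)&=-\lambda u.
\end{aligned}\tag{4}$$

The unknowns are real $P$-periodic sequences $\psi,u$ with $\operatorname{av}\psi=0$, and a constant $\mu$. We call $\lambda$ *regular* if this square system is nonsingular.

▶ **Lemma 3.** *Every nonempty open interval contains $t_1,t_2$ such that all but finitely many $\lambda$ are regular and $\mu(\lambda)$ is a nonconstant rational function, with $\mu(\infty)=2\phi(\frac{t_1+t_2}2)$.*

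**Proof.** By Lemma 2, $\phi$ is affine on no interval. We can thus choose $t_1,t_2$ so that they and their midpoint $t$ avoid the exceptional values of that lemma, and $\phi(t_1)+\phi(t_2)\ne2\phi(t)$. Note that $D$ is a bijection on the periodic sequences of mean zero.

In the unknowns $(\psi,\lambda u,\mu)$, the coefficients of (4) are affine in $1/\lambda$. At $1/\lambda=0$ the first equation reads $2(1+tG)(1+D\psi)=\mu$, and the second one determines $\lambda u$. This limit system is nonsingular. Hence all but finitely many $\lambda$ are regular, and $\mu(\infty)=2\phi(t)$.

In the unknowns $(\psi,\,u-\operatorname{av}u,\,\lambda\operatorname{av}u,\,\mu)$, the coefficients are affine in $\lambda$. At $\lambda=0$ the system says that $G_1(1+D\psi+Du)$ and $G_2(1+D\psi-Du)$ are both constant. It is again nonsingular, and $\mu(0)=\phi(t_1)+\phi(t_2)\neq\mu(\infty)$. ◀

### 3.2 A convex function with a rotating Hessian

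▶ **Proposition 4.** *Assume that $A^tA$ is not a multiple of the identity and that $\theta$ is periodic and nonconstant. For any $\sigma,\tau,\nu>0$, there is a problem (1) with matrix $A_{(6)}$, $h=0$, $g$ the indicator of a subspace and $f$ semialgebraic and strongly convex, such that the origin is a saddle point and SPDS has an orbit along which $x_k$ does not converge. If $\sigma\tau\|A\|^2$ is small enough in terms of $\theta$ and $\nu$, this orbit can be taken periodic.*

**Proof.** We normalize $\sigma=\tau=1$. Take $t_1,t_2$ from Lemma 3, strictly between the extreme eigenvalues of $A^tA$, and unit vectors $v_1,v_2$ with $\|Av_j\|^2=t_j$. We view the six real blocks as three complex ones.

Let $g$ be the indicator of the subspace on which the third block vanishes. For a real $\kappa$ and a convex function $\Psi$ on $\mathbb C^2$, both to be chosen, set

$$f(x)=\Psi(\chi,u)\quad\text{if }\ x=\big((\chi+u)v_1,\ (\chi-u)v_2,\ \kappa\chi v_1\big),$$

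and $f=+\infty$ elsewhere. Apply Lemma 1a to the first two blocks and Lemma 1b to the third. Then $q_k\in\partial g(z_k)$ holds automatically. By (3), sequences $\chi,u\in\mathcal S_\zeta$ give an orbit as soon as

$$\begin{aligned}
G_1D(\chi+u)+G_2D(\chi-u)+\kappa^2\big((1-t_1)D+t_1D^{-1}\big)\chi+\nabla_\chi\Psi&=0,\\
G_1D(\chi+u)-G_2D(\chi-u)+\nabla_u\Psi&=0,
\end{aligned}\tag{5}$$

where the gradients are taken in $\mathbb C=\mathbb R^2$.

*Case 1: $\mu(\lambda)>0$ for some regular $\lambda>0$.* This is the case for small steps, because $\mu(\infty)$ is then close to $2\phi(0)=2$. Since $\mu$ is not constant, there are regular $\lambda_\pm>0$ with

$$\mu(\lambda_+)>\mu(\lambda_-)>0,\qquad 4|\lambda_+-\lambda_-|<\lambda_++\lambda_-.$$

For a small $\omega>0$ and real unknowns $c_1,c_2$, put $\kappa^2=c_1\omega^2/t_1$, $X=i\omega\chi$, and

$$\Psi(\chi,u)=\frac{c_2\omega}2|\chi|^2+\frac{\lambda_++\lambda_-}4|u|^2+\frac{\lambda_+-\lambda_-}4\operatorname{Im}\big(u^2\overline X^2\big).\tag{6}$$

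We look for a solution of (5) of the form

$$\chi_k=e^{i\omega k}\Big(\frac1{i\omega}+\psi_k\Big),\qquad u_k=e^{i\omega k}\tilde u_k,$$

with $\psi,\tilde u$ complex and $P$-periodic, and $\operatorname{av}\psi=0$. The function $\Psi$ is invariant under a common rotation of $\chi$ and $u$, so the factor $e^{i\omega k}$ cancels in (5). This leaves $4P$ real equations in the $4P$ real unknowns $(\psi,\tilde u,c_1,c_2)$.

These equations extend analytically to $\omega=0$. Indeed, on the term $e^{i\omega k}/(i\omega)$, the operators $D$ and $\omega^2D^{-1}$ produce the coefficients

$$\frac{1-e^{-i\omega}}{i\omega}\to1\qquad\text{and}\qquad\frac{\omega^2}{i\omega(1-e^{-i\omega})}\to-1,$$

while $D^{-1}$ is analytic in $\omega$ on the other modes. Moreover, $e^{-i\omega k}\nabla_\chi\Psi=-ic_2+O(\omega)$ and $e^{-i\omega k}\nabla_u\Psi=\mathcal H\tilde u+O(\omega)$ are polynomial in $\omega$. Here $\mathcal H$ is the real-linear map with $\mathcal H(1\pm i)=\lambda_\pm(1\pm i)$.

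At $\omega=0$ we therefore obtain (4) in the unknowns $(\psi,\tilde u)$, with right-hand sides $c_1+ic_2$ and $-\mathcal H\tilde u$. Write $1=\frac{1+i}2+\frac{1-i}2$ and decompose every unknown along these two directions. Since $D$ and $G$ are real, the system splits into the real systems (4) for $\lambda_+$ and $\lambda_-$. It is thus affine and nonsingular, and its solution has

$$c_1=\frac{\mu(\lambda_+)+\mu(\lambda_-)}2>0,\qquad c_2=\frac{\mu(\lambda_+)-\mu(\lambda_-)}2>0.$$

By the implicit function theorem, (5) has a nearby solution for every small $\omega>0$. It satisfies $|X_k|<2$ and $|u_k|<R$, with $R$ independent of $\omega$.

We now set $\Psi=+\infty$ outside the convex set $\{|X|\le2,\ |u|\le R\}$ and check convexity on that set, in the variables $(X,u)$. The $uu$-block of the Hessian is at least $\frac12(\lambda_++\lambda_-)-2|\lambda_+-\lambda_-|>0$. The mixed block is bounded independently of $\omega$, and the $XX$-block is $(c_2/\omega)I+O(1)$. So $\Psi$ is strongly convex for small $\omega$, with its minimum at the origin.

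Taking $\omega\in2\pi\mathbb Q$ makes the orbit periodic. It is not constant, since $\chi_{k+P}=e^{i\omega P}\chi_k\ne\chi_k$.

*Case 2: otherwise.* Then $\mu(\lambda)<0$ for some regular $\lambda>0$. Take $\kappa=0$ and $\Psi=\frac{c\omega}2|\chi|^2+\frac\lambda2|u|^2$, and look for real solutions

$$\chi_k=e^{\omega k}(\omega^{-1}+\psi_k),\qquad u_k=e^{\omega k}\tilde u_k.$$

At $\omega=0$, (5) reduces in the same way to (4), with $c=-\mu(\lambda)>0$. The implicit function theorem gives an unbounded orbit for small $\omega>0$. ◀

## 4 Convergence for isometric couplings

The above construction needs two distinct singular values. We now assume $A^tA=\|A\|^2I$, which includes the Davis–Yin model $A=I$, and we put

$$m=\frac1{\sigma\tau\|A\|^2},\qquad \hat\theta_p=\operatorname{av}\big(\theta_ke^{-2\pi ipk/P}\big),\qquad \Lambda=\max_{0<p<P}\frac{|\hat\theta_p|}{\sin(\pi p/P)}.$$

We have $\Lambda\le P/2$, and $\Lambda$ does not change when $P$ is replaced by a multiple.

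▶ **Proposition 5.** *Let $\nu\ge1$ and $\delta\in\,]0,1[$. There is $P_0=P_0(\nu,\delta)$ with the following property. Assume that $A^tA=\|A\|^2I$, that (1) has a saddle point, that $\theta$ is $P$-periodic with $P\ge P_0$, and that*

$$m\ge\Lambda+\delta P,\qquad \tau\le(2-\delta)\beta.$$

*Then every orbit of SPDS converges to a saddle point.*

The period need not be minimal, so the proposition applies to every periodic schedule when $m$ is large. We begin the proof with three reductions.

First, we replace $P$ by its largest multiple that satisfies the hypothesis. Then

$$\delta P\le m\le3P,\qquad \Lambda/m\le1-\delta/3.\tag{7}$$

Second, we normalize $\|A\|=1$ and take $Ax$ as the new primal variable. We replace $h$ by $h\circ A^t$, and $f$ by $f\circ A^t$ plus the indicator of the range of $A$. This gives the same iteration with $A=I$, $\tau=1/m$ and $L:=1/\beta\le(2-\delta)m$.

Third, we translate a saddle point to the origin and subtract the corresponding affine functions from $f,g,h$. All three functions are then nonnegative and vanish at $0$.

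Put $r_k=\nabla h(w_k)$ and $b_k=\theta_kDx_k$. The linear relations in (2) and (3) become

$$z=x-e,\quad Dy=e,\quad w=x-\frac em,\quad s=-mDx-y+De,\quad q=y-\nu Dz-b.\tag{8}$$

We will use the notations

$$u_k=\sqrt m\,Dx_k,\qquad E_k=\|u_k\|^2+\|e_k\|^2,\qquad W(j,k)=\langle u_j,u_k\rangle-\langle e_j,e_k\rangle.$$

The main task is to prove $\sum E_k<\infty$. Throughout, $m$ is large, and the constants in $O(\cdot)$ depend only on $\nu$ and $\delta$.

### 4.1 Energy inequalities and their consequences

▶ **Lemma 6.** *Consider any sequences satisfying (8), with $b$ arbitrary, and let*

$$H_k=\tfrac12\big(\|y_k\|^2+(m-1)\|x_k\|^2+(1+\nu)\|z_k\|^2\big)+\tfrac18\|e_k\|^2.$$

*Then*

$$DH_k+\langle s_k,x_k\rangle+\langle q_k,z_k\rangle+\tfrac18\big(\|e_k\|^2+\|e_{k-1}\|^2\big)+\tfrac{m-1}2\|Dx_k\|^2\le\|b_k\|\|z_k\|.\tag{9}$$

*If moreover $\langle s_k-r_{k-1},x_k\rangle\ge0$, $\langle q_k,z_k\rangle\ge0$ and $L\langle r_{k-1},w_{k-1}\rangle\ge\|r_{k-1}\|^2$ for some vector $r_{k-1}$, then*

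$$DH_k+\tfrac\delta4\langle r_{k-1},w_{k-1}\rangle+\tfrac\delta{16}E_k\le\|b_k\|\|z_k\|.\tag{10}$$

**Proof.** From (8),

$$-\langle s,x\rangle-\langle q,z\rangle=\langle Dy,y\rangle+(m-1)\langle Dx,x\rangle+(1+\nu)\langle Dz,z\rangle+\langle Dz,e\rangle+\langle b,z\rangle.$$

Inequality (9) follows from $\langle Da,a\rangle=\frac12D\|a\|^2+\frac12\|Da\|^2$ and $\frac12\|e\|^2+\|Dz\|^2+\langle Dz,e\rangle\ge\frac14\|e\|^2$.

Under the additional assumptions, Young's inequality gives

$$\langle s_k,x_k\rangle\ge\langle r_{k-1},x_k\rangle\ge\tfrac\delta4\langle r_{k-1},w_{k-1}\rangle-\tfrac L{4-\delta}\|x_k-w_{k-1}\|^2.$$

Here $\frac L{4-\delta}\le(\frac12-\frac\delta8)m$. Since $x_k-w_{k-1}=Dx_k+e_{k-1}/m$, we also have

$$m\|x_k-w_{k-1}\|^2\le(m+\sqrt m)\|Dx_k\|^2+2m^{-1/2}\|e_{k-1}\|^2.$$

Inserting these bounds in (9) gives (10) for large $m$. ◀

The subdifferentials are monotone and $\nabla h$ is $\beta$-cocoercive (the Baillon–Haddad theorem, see [2]). Hence both parts of Lemma 6 apply to the orbit, and also to its difference with any of its time shifts.

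For the orbit itself,

$$\|b_k\|\|z_k\|\le\|Dx_k\|\big(\|x_k\|+\|e_k\|\big)\le\tfrac\delta{32}E_k+O(m^{-2})H_k.$$

So (10) gives $(1-O(m^{-2}))H_k+\frac\delta{32}E_k\le H_{k-1}$. There is therefore $\rho<1$, with $1-\rho=O(m^{-2})$, such that $\sum\rho^k(H_k+E_k)<\infty$. For an integer $N$, we introduce the weighted sums

$$[a_k]=\sum_{k\ge3}\rho_ka_k,\qquad \rho_k=\rho^{\max(k-N,0)},\qquad S=[E_k]<\infty.$$

We will derive a contradiction from the following assumption.

**H1.** $\sum_kE_k=+\infty$.

Under H1, $S\to\infty$ as $N\to\infty$. The finitely many initial terms produced below by shifts and summations by parts do not depend on $N$. We take $N$ so large that their total is at most $m^{-2}S$, and absorb them in the error terms. Note also that a shift of the index by $l=O(P)$ multiplies the weights by $1+O(|l|m^{-2})$.

Let $\Phi=f+h$ and

$$\varepsilon_k=h(x_k)-h(w_{k-1})-\langle r_{k-1},x_k-w_{k-1}\rangle\ge0.$$

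By (3), $s_k$ is an $\varepsilon_k$-subgradient of $\Phi$ at $x_k$. Hence both terms in braces are nonnegative in

$$\mathcal B(j,k)=\big\{\Phi(x_j)-\Phi(x_k)-\langle s_k,x_j-x_k\rangle+\varepsilon_k\big\}+\big\{g(z_j)-g(z_k)-\langle q_k,z_j-z_k\rangle\big\}.$$

The next lemma shows that these convexity inequalities are almost equalities on average.

▶ **Lemma 7.** *Under H1, for $1\le l\le2P$,*

$$\big[\|Dx_k\|^2+\|Du_k\|^2+\|De_k\|^2+\varepsilon_k\big]=O(m^{-1/2})S,$$

$$\big[\mathcal B(k+l,k)+\mathcal B(k,k+l)\big]=O(lm^{-1/2})S.$$

**Proof.** Apply Lemma 6 to the differences $x_{k+l}-x_k$, $y_{k+l}-y_k$, and so on. The right-hand side of (9) and (10) is then at most

$$\big(\|Dx_{k+l}\|+\|Dx_k\|\big)\sum_{j=k+1}^{k+l}\|Dz_j\|.$$

Since $\|Dx_k\|\|Dz_j\|=O(m^{-1/2})(E_k+E_j+E_{j-1})$, its weighted sum is $O(lm^{-1/2})S$. The weights are nonincreasing and $H\ge0$, so the weighted partial sums of $DH$ are bounded below by an initial term.

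For $l=1$, (10) therefore gives

$$\big[\|Du_k\|^2+\|De_k\|^2+\langle Dr_k,Dw_k\rangle\big]=O(m^{-1/2})S.$$

The descent lemma at $w_k$, the convexity of $h$ and cocoercivity yield

$$\varepsilon_k\le\Big\langle Dr_k,Dw_k+\frac{e_k}m\Big\rangle+\frac L{2m^2}\|e_k\|^2\le\frac32\langle Dr_k,Dw_k\rangle+\frac2m\|e_k\|^2.$$

Together with $\|Dx_k\|^2\le E_k/m$, this proves the first estimate. The second one follows from (9), because

$$\mathcal B(j,k)+\mathcal B(k,j)=\langle s_j-s_k,x_j-x_k\rangle+\langle q_j-q_k,z_j-z_k\rangle+\varepsilon_j+\varepsilon_k.\qquad◀$$

Since $|W(k,k)|\le E_k$, each weighted Fourier coefficient of $W(k,k)$ has modulus at most $S$. Lemma 7 implies that nearly the same bound holds for a *sum* of such moduli, and this is the source of the sharp constant. The proof is given in the Appendix.

▶ **Lemma 8.** *Under H1, for any integer $J<P$,*

$$\sum_{1\le|p|\le J}\Big|\big[e^{2\pi ipk/P}\,W(k,k)\big]\Big|\le\big(1+O_J(m^{-1/4})\big)S,$$

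*where the constant in $O_J$ may also depend on $J$.*

### 4.2 A periodic Lyapunov sequence

The right-hand side of (10) is only of first order in the increments. We remove it by adding function values with periodic coefficients. Let $\alpha^0$ be the $P$-periodic sequence of mean zero with $D\alpha^0=-(\theta-\operatorname{av}\theta)/m$, and put

$$Z_k=m\|x_k\|^2+\|y_k\|^2,$$

$$\Gamma_k=\big(\|Dx_k\|+\|De_k\|\big)\big(\|Dx_k\|+\|De_k\|+\|e_k\|\big)+\frac{E_k}m+\varepsilon_k+\mathcal B(k-1,k).$$

The following lemma does not use H1.

▶ **Lemma 9.** *There is a real sequence $V_k$ such that, for $k\ge2$,*

$$DV_k+\tfrac12E_k+\alpha^0_kW(k,k)\le O(\Gamma_k),\tag{11}$$

$$\tfrac14Z_k-O(E_k+E_{k-1})\le V_k\le Z_k+O(E_k+E_{k-1}).\tag{12}$$

**Proof.** We first construct $P$-periodic sequences $\alpha,\alpha'$ such that $a=1+D\alpha$, $a'=1+D\alpha'$ and $c=a+\nu a'$ satisfy

$$\alpha_{k-1}-\alpha'_{k-1}=Dc_{k+1},\qquad ma_k+n_ka'_k=m'\tag{13}$$

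for some constant $m'$. Let $K^*$ be obtained from $K$ by reversing the shift. The first condition says exactly that $\alpha'=K^*\alpha$. If $\Pi$ denotes removal of the mean, the second one becomes

$$mD\alpha+\Pi(nK^*D\alpha)=-\Pi\theta.$$

For large $m$, a Neumann series in the supremum norm gives a solution $D\alpha=-\Pi\theta/m+O(m^{-2})$ of mean zero. Take for $\alpha$ its primitive of mean zero. By (7) and (13),

$$\alpha=O(1),\qquad m'=m+O(1),\qquad \alpha-\alpha^0,\ \ \alpha-\alpha',\ \ D\alpha,\ \ D\alpha'=O(1/m).$$

We test the inclusions (3) against the vectors

$$\hat x_k=x_k+D(\alpha x)_k=a_kx_k+\alpha_{k-1}Dx_k,\qquad \hat z_k=z_k+D(\alpha'z)_k=a'_kz_k+\alpha'_{k-1}Dz_k.$$

We have $\langle s_k,x_k\rangle\ge\Phi(x_k)-\varepsilon_k$ and $a_k>0$. Moreover, $\langle s_k,Dx_k\rangle$ differs from $\Phi(x_k)-\Phi(x_{k-1})$ by at most $\varepsilon_k+\mathcal B(k-1,k)$. The same statements hold for $q$, $z$, $g$ and $a'$. As $\Phi,g\ge0$, it follows that

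$$\langle s_k,\hat x_k\rangle+\langle q_k,\hat z_k\rangle\ge D\big(\alpha\Phi(x)+\alpha'g(z)\big)_k-O(\Gamma_k).\tag{14}$$

On the other hand, (2) gives

$$-\langle s,\hat x\rangle-\langle q,\hat z\rangle=\langle y,\hat x-\hat z\rangle-\langle De,\hat x+\nu\hat z\rangle+\langle Dx,m\hat x+n\hat z\rangle.$$

Here $\hat x-\hat z=e+D(\alpha x-\alpha'z)$, and $\alpha x-\alpha'z=(\alpha-\alpha')x+\alpha'e$. Up to errors $O(\|Dx_k\|+\|De_k\|+\|e_k\|)$, the vector $\hat x_k+\nu\hat z_k$ equals $c_kx_{k-1}$, and $m\hat x_k+n_k\hat z_k$ equals $m'x_k+m\alpha_{k-1}Dx_k$. So, up to errors $O(\Gamma_k)$, the three terms on the right are respectively

$$\begin{aligned}
&D\big(\tfrac12\|y\|^2+\langle y,\alpha x-\alpha'z\rangle\big)_k+\big(\tfrac12-\alpha_k^0\big)\|e_k\|^2-(\alpha_{k-1}-\alpha'_{k-1})\langle e_k,x_{k-1}\rangle,\\
&-D\big(c_{k+1}\langle e_k,x_k\rangle\big)+(Dc_{k+1})\langle e_k,x_{k-1}\rangle,\\
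&D\big(\tfrac{m'}2\|x\|^2\big)_k+\big(\tfrac12+\alpha_k^0\big)\|u_k\|^2.
\end{aligned}$$

The terms in $\langle e_k,x_{k-1}\rangle$ cancel by (13). Combining with (14), we obtain (11) for

$$V_k=\tfrac12\|y_k\|^2+\tfrac{m'}2\|x_k\|^2+\langle y_k,\alpha_kx_k-\alpha_k'z_k\rangle-c_{k+1}\langle e_k,x_k\rangle+\alpha_k\Phi(x_k)+\alpha'_kg(z_k).$$

Finally, let $E'_k=E_k+E_{k-1}$. We have $\varepsilon_k\le\frac L2\|x_k-w_{k-1}\|^2=O(E'_k)$, and (8) gives

$$0\le\Phi(x_k)+g(z_k)\le\langle s_k,x_k\rangle+\langle q_k,z_k\rangle+\varepsilon_k=O\big(\sqrt{Z_kE'_k}+E'_k\big).$$

Hence $V_k=\frac12Z_k+O\big(Z_k/m+\sqrt{Z_kE'_k}+E'_k\big)$, which implies (12). ◀

**Proof of Proposition 5.** Assume H1. Lemma 7 and the Cauchy–Schwarz inequality give $[\Gamma_k]=O(m^{-1/4})S$. By (12) and $Z_k=O(H_k)$, we have $\rho_kV_k\to0$. Since $0\le\rho_k-\rho_{k+1}=O(m^{-2})\rho_k$, a summation by parts and (12) give $[DV_k]\ge-O(m^{-2})S$. Thus (11) yields

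$$\tfrac12S\le\big|[\alpha_k^0W(k,k)]\big|+O(m^{-1/4})S.$$

The Fourier coefficients of $\alpha^0$ satisfy $\hat\alpha^0_0=0$ and, for $0<|p|\le P/2$,

$$|\hat\alpha^0_p|=\frac{|\hat\theta_p|}{2m\sin(\pi|p|/P)}\le\min\Big\{\frac\Lambda{2m},\ \frac{P\,|\hat\theta_p|}{4m|p|}\Big\}.$$

As $\sum|\hat\theta_p|^2\le1$, the moduli of the coefficients with $|p|>J$ sum to $O(J^{-1/2})$. We use $|W(k,k)|\le E_k$ for these modes and Lemma 8 for the others. With (7), we get

$$\tfrac12\le\tfrac12-\tfrac\delta6+O(J^{-1/2})+O_J(m^{-1/4}).$$

This is false if we choose first $J$ and then $P_0$ large enough in terms of $\nu$ and $\delta$. Therefore $\sum E_k<\infty$.

By (8),

$$\mathcal B(k-1,k)\le\langle Ds_k,Dx_k\rangle+\langle Dq_k,Dz_k\rangle+\varepsilon_k+\varepsilon_{k-1}=O(E_k+E_{k-1}+E_{k-2}),$$

so $\sum\Gamma_k<\infty$ as well. By (11) and (12), $V_k$ converges and the orbit is bounded. Moreover, $e_k$, $s_k+y_k$, $q_k-y_k$ and $x_k-w_{k-1}$ tend to $0$. Passing to the limit in (3) shows that every cluster point is a saddle point.

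We now use one such cluster point as the origin, which does not change $E_k$. The corresponding sequence $V_k$ converges, and by (12) it tends to $0$ along a subsequence. Hence $V_k\to0$, and (12) gives $Z_k\to0$. ◀

▶ **Remark 10.** Proposition 5 also covers the switched form of *PGPDS* for a constraint $Ax+Bz=0$ with $A,B$ injective and $M$ positive definite, when $V_1=(m-1)A^tMA$ and $V_2=\nu B^tMB$. Indeed, the variables $(A^tMA)^{1/2}x$, $-M^{1/2}Bz$ and $M^{-1/2}y$ turn it into *SPDS* with an isometric matrix. The condition on the gradient step holds if $\|(V_1+A^tMA)^{-1}\|\le(2-\delta)\beta$.

## 5 Resulting step-size bounds

We first show that $\Lambda$ cannot be replaced by a smaller quantity in Proposition 5, up to $o(P)$.

▶ **Proposition 11.** *Let $\nu\ge1$, $\delta\in\,]0,1[$ and $A^tA=\|A\|^2I$. Assume that $P$ is large enough in terms of $\nu$ and $\delta$, and that $\delta P\le m\le\Lambda-\delta P$. Then SPDS has an unbounded orbit on a problem with matrix $A_{(2)}$, where $h=0$ and $f,g$ are the indicators of two lines through the origin.*

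**Proof.** Normalize $\|A\|=1$ and fix a unit vector $v$. Let $f$ and $g$ be the indicators of the lines spanned by $(v,\kappa v)$ and $(Av,0)$. We apply Lemma 1a to the first block and Lemma 1b to the second, and put $\xi=D\chi$. It is enough to find a real $\kappa$ and a nonzero $\xi\in\mathcal S_\zeta$, with $|\zeta|>1$, such that

$$(T+G)\xi=0,\qquad T=m+(m-1)\kappa^2+\kappa^2D^{-2}.\tag{15}$$

The real or the imaginary part of the resulting orbit is then an unbounded real orbit.

Let $p\le P/2$ attain the maximum in $\Lambda$, and put $\omega=\pi p/P$. Since $\Lambda\ge2\delta P$, we have $p\le1/(4\delta)$. Thus $\omega$ is of order $1/m$, and

$$|\hat\theta_p|-m\omega=\Lambda\sin\omega-m\omega\ge\pi\delta-O(m^{-2})\ge3\delta.$$

For $b\in[\delta,1]$, choose

$$\kappa^2=(m+m^2\omega^2+\operatorname{av}n)\,\omega^2,\qquad \zeta=e^{i\omega+b\omega/m}.$$

The basis of $\mathcal S_\zeta$ consists of the sequences $e^{(i\vartheta+b\omega/m)k}$ with $\vartheta\in(\omega+\frac{2\pi}P\mathbb Z)\,\cap\,]-\pi,\pi]$. It is invariant under conjugation and contains the two modes $\vartheta=\pm\omega$.

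The operator $T$ is diagonal in this basis. From $(1-e^{-X})^{-2}=X^{-2}(1+X+O(X^2))$, its eigenvalues at $\vartheta=\pm\omega$ are

$$-\operatorname{av}n\mp i(m\omega+2b)+O(1/m).$$

For every other mode, $\big||\vartheta|-\omega\big|\ge2\omega/p$, so $|1-e^{-i\vartheta-b\omega/m}|$ differs from $\omega$ by at least $\omega/p$. The corresponding eigenvalue of $T$ then has modulus at least a positive constant times $m$.

Now $G=O(1)$, and $K=1+O(m^{-2})$ on the modes $\pm\omega$. The Schur complement of $T+G$ on these two modes therefore exists and equals

$$\begin{pmatrix}-i(m\omega+2b)&\hat\theta_p\\ \overline{\hat\theta_p}&i(m\omega+2b)\end{pmatrix}+O(1/m).$$

Its determinant is continuous in $b$, and it is real because $T+G$ commutes with conjugation. It equals $(m\omega+2b)^2-|\hat\theta_p|^2+O(1/m)$, which is negative at $b=\delta$ and positive at $b=1$. So it vanishes for some $b>0$, and (15) has a nonzero solution. ◀

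We can now answer the question of the introduction. Fix $\nu\ge1$ and $\delta\in\,]0,1[$. Call $(\sigma,\tau)$ *safe* for $(A,\theta)$ if all orbits of *SPDS* converge to a saddle point on every problem (1) that has a saddle point, has matrix $A_{(d)}$ for some $d\geq1$, and satisfies $\tau\le(2-\delta)\beta$.

▶ **Proposition 12.**

a. *Let $\theta$ be periodic and nonconstant. A safe pair exists if and only if $A^tA=\|A\|^2I$. In that case every pair with $\sigma\tau$ small enough is safe.*

b. *Let $A^tA=\|A\|^2I$. Let $\gamma_P$ be the supremum of the numbers $\gamma$ such that every pair with $\sigma\tau\|A\|^2<\gamma$ is safe for all $P$-periodic schedules. Then*

$$\lim_{P\to\infty}P\gamma_P=\pi^2.$$

**Proof.** Part a follows from Propositions 4 and 5. For part b, these bounds may be applied with any smaller value of $\delta$, and so may Proposition 11. It is thus enough to show that the maximum of $\Lambda/P$ over the $P$-periodic schedules tends to $1/\pi^2$.

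We have

$$|\hat\theta_1|\le\max_\vartheta\ \operatorname{av}\big(\max\{\cos(2\pi k/P-\vartheta),0\}\big)=\frac1\pi+O(1/P).$$

This bound is attained asymptotically by $\lfloor P/2\rfloor$ Jacobi steps followed by $\lceil P/2\rceil$ Gauss–Seidel steps. So the largest contribution of $p=1$ and $p=P-1$ to $\Lambda$ is $P/\pi^2+O(1)$. For $2\le p\le P-2$ we have $|\hat\theta_p|\le\frac12$, and the contribution is at most $P/(4\pi)+O(1)$, which is smaller. ◀

Unlike the proofs for constant schedules, the proof of Proposition 5 uses the values of $f$ and $g$. Our last result shows that monotonicity alone would not suffice.

▶ **Proposition 13.** *Let $A=I$ on $\mathbb R^2$, $h=0$ and $\sigma\tau(1+\nu)\ne1$, and let $\theta$ alternate between $0$ and $1$. One can replace $\partial f$ and $\partial g$ by linear monotone operators so that SPDS has a non-convergent orbit.*

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. Replace $\partial g$ by multiplication by $-i$, and $\partial f$ by multiplication by a number $\varsigma$ with $\operatorname{Re}\varsigma>0$, to be chosen. We work in $\mathcal S_\zeta$ with $P=2$, $\zeta=e^{i\omega}$ and $\omega$ small.

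With $z=x-Dy$, the equation $q=-iz$ reads $(1+\nu D^2-iD)y=(nD-i)x$. The equation $s=\varsigma x$ then says that $x$ is an eigenvector, with eigenvalue $-\varsigma$, of

$$mD+K'(nD-i),\qquad K'=(1-D^2)(1+\nu D^2-iD)^{-1}.$$

In the basis $(e^{i\omega k},(-1)^ke^{i\omega k})$, and up to the sign of the second vector, the matrix of this operator is

$$\begin{pmatrix}-i+i\omega(m+\operatorname{av}n+1)+O(\omega^2)&1+O(\omega)\\ \tfrac12i\omega k_0+O(\omega^2)&-i+k_0\Delta+O(\omega)\end{pmatrix},$$

where $k_0=-3/(1+4\nu-2i)$ and $\Delta=(2m+i)/k_0+2\operatorname{av}n-i$. Since $\operatorname{Im}\Delta=\frac43(m-1-\nu)\ne0$, the eigenvalue near $-i$ is simple, and it gives

$$\varsigma=i-i\omega\Big(m+\operatorname{av}n+1-\frac1{2\Delta}\Big)+O(\omega^2).$$

Hence $\operatorname{Re}\varsigma>0$ for small $\omega$ of a suitable sign. The corresponding orbit is nonzero and satisfies $x_{k+2}=e^{2i\omega}x_k$, so it does not converge. ◀

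## 6 Conclusions

The Gauss–Seidel and Jacobi steps of [12] are not interchangeable, although they have the same fixed points and a common range of parameters. Step sizes chosen from $A$, $\beta$ and a nonconstant periodic schedule can guarantee convergence exactly when $A$ is a multiple of an isometry. In that case the product of the steps must shrink like $\pi^2/P$ for the worst schedule of period $P$.

Several points remain open. The counterexamples of Section 3 depend on the step sizes and use six copies of $A$, so they do not exclude convergence on a particular model such as the fused lasso. The constant $P_0$ was not computed, so we have no explicit bound for short periods. Non-periodic schedules and the effect of the inertial and relaxation parameters of [12] have not been treated.

## Appendix

The idea behind Lemma 8 is that $W(j,k)$ depends almost only on $j+k$. Its diagonal can then be replaced by an average over windows, to which Parseval's identity applies.

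**Proof of Lemma 8.** For a kernel $T(j,k)$, let $D_1$ and $D_2$ denote the backward differences in $j$ and in $k$, and put $T^\top(j,k)=T(k,j)$. Define

$$R(j,k)=\langle\nu Dz_k+b_k,Dz_j\rangle-\langle De_k,Dx_j\rangle,\qquad C=\mathcal B-\mathcal B^\top.$$

By (8),

$$-\langle s_k,Dx_j\rangle-\langle q_k,Dz_j\rangle=\langle u_j,u_k\rangle+\langle De_j,y_k\rangle+R(j,k).$$

The terms of $\mathcal B$ that depend on one index only vanish under $D_1D_2$. Hence

$$D_1D_2\mathcal B(j,k)=\langle u_j,Du_k\rangle+\langle De_j,e_k\rangle+D_2R(j,k).$$

Subtracting the transposed identity gives

$$W(j-1,k)-W(j,k-1)=\big(D_1D_2C-D_2R+D_1R^\top\big)(j,k).\tag{16}$$

Put $Q=2P$, fix $p$ with $1\le|p|\le J$, and let $\zeta=e^{2\pi ip/Q}=1+O_J(1/m)$. For $0\le l\le Q$, define $T_l=[\zeta^{2k+l}\,T(k+l,k)]$. The quantity to be estimated is $W_0$. By Lemma 7,

$$W_l=O(S),\qquad C_l=O(lm^{-1/2})S,\qquad R_l,\ R_l^\top=O(m^{-1/2})S,$$

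and these bounds also hold with absolute values inside the sums.

Replacing $T(j,k)$ by $T(j-1,k)$, $T(j,k-1)$ or $T(j-1,k-1)$ turns $T_l$ into $\zeta T_{l-1}$, $\zeta T_{l+1}$ or $\zeta^2T_l$ respectively, up to a shift of the weights by one index. For the kernels above, this shift costs $O(m^{-3/2})S$. So (16) gives, for $1\le l<Q$,

$$\begin{aligned}W_{l-1}-W_{l+1}={}&(\zeta+\bar\zeta)C_l-C_{l-1}-C_{l+1}\\&+(R_{l+1}-\bar\zeta R_l)+(\bar\zeta R^\top_l-R^\top_{l-1})+O(m^{-3/2})S.\end{aligned}\tag{17}$$

Multiply (17) by $(Q-l)^2/(2Q^2)$ and sum over $1\le l<Q$. On the right-hand side, the terms with index $0$ or $1$ have bounded coefficients. For $l\ge2$, the coefficient of $C_l$ is $O_J(m^{-2})$, and those of $R_l$ and $R_l^\top$ are $O_J(m^{-1})$. The right-hand side thus sums to $O_J(m^{-1/2})S$.

The left-hand side sums to

$$\tfrac12(W_0+W_1)-F+O(S/m),\qquad F=\frac{W_0}Q+\sum_{l=1}^{Q-1}\frac{2(Q-l)}{Q^2}W_l.$$

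Since $W(k+1,k)-W(k,k)=\langle Du_{k+1},u_k\rangle-\langle De_{k+1},e_k\rangle$, Lemma 7 and the Cauchy–Schwarz inequality give $W_1=W_0+O_J(m^{-1/4})S$. Therefore

$$W_0=F+O_J(m^{-1/4})S.\tag{18}$$

Now consider the windowed Fourier coefficients

$$\tilde u_k(p)=\frac1Q\sum_{j=k}^{k+Q-1}\zeta^ju_j,\qquad \tilde e_k(p)=\frac1Q\sum_{j=k}^{k+Q-1}\zeta^je_j.$$

Two indices at distance $l<Q$ belong to exactly $Q-l$ common windows, and the weights vary by a factor $1+O(1/m)$ within a window. Denoting by a dot the bilinear extension of the scalar product, we obtain

$$F=\big[\tilde u_k(p)\cdot\tilde u_k(p)-\tilde e_k(p)\cdot\tilde e_k(p)\big]+O(S/m).$$

With (18), this gives

$$|W_0|\le\big[\|\tilde u_k(p)\|^2+\|\tilde e_k(p)\|^2\big]+O_J(m^{-1/4})S.\tag{19}$$

The values of $\zeta$ for $1\le|p|\le J$ are distinct $Q$-th roots of unity. By Parseval's identity on each window,

$$\sum_{1\le|p|\le J}\big(\|\tilde u_k(p)\|^2+\|\tilde e_k(p)\|^2\big)\le\frac1Q\sum_{j=k}^{k+Q-1}E_j.$$

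The weighted sum of the right-hand side is $(1+O(1/m))S$. Summing (19) over $p$ completes the proof. ◀
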